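\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GE}{\operatorname{GE}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\mS{\mathcal{S}}
\def\mF{\mathcal{F}}
\def\mE{\mathcal{E}}
\def\mB{\mathcal{B}}
\def\mN{\mathcal{N}}
\def\mG{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The exact order of the generalization error in kernel matrix completion and extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernels allow matrix completion to use prior information about rows and columns. This paper determines, for every pair of bounded kernels and up to universal constants, the worst-case generalization error of kernel matrix completion over all matrix sizes and sampling sets. The upper bound adapts to the sampling set, covers Kronecker kernel ridge regression, and removes the logarithmic factors from the known bounds for inductive matrix completion.
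\end{abstract}

\section{Introduction}
Matrix completion (MC) predicts the entries of an $N\times L$ matrix from a few observed ones, usually under a bound $t$ on a nuclear norm~\cite{srebro}. Prior information about rows and columns can be supplied through feature vectors, as in inductive MC~\cite{jain}, or through kernels, as in kernel MC (KMC)~\cite{zhou,bazerque} and in Kronecker kernel MC and extrapolation (KKMCEX)~\cite{kkmcex}.

The generalization error (GE) of these methods is the gap between the average losses on $u$ testing entries and on $m$ training entries. Write $n=m+u$ and $q=1/m+1/u$. Using the transductive Rademacher complexity~\cite{yaniv}, Gim\'enez-Febrer, Pag\`es-Zamora and Giannakis~\cite{source} obtained bounds for KMC and KKMCEX that are of order $qt\sqrt n$ for bounded kernels, whatever the matrix size; see also~\cite{chiang}. These bounds need not be tight. For base MC with a bounded Lipschitz loss and any sampling distribution, Shamir and Shalev-Shwartz~\cite{shamir} proved the rate $(t\sqrt{N+L}/m)^{1/2}$. Ledent, Alves, Lei and Kloft~\cite{ledent} extended this rate to features of dimension $d$, with $d$ in place of $N+L$ and with extra logarithmic factors. To our knowledge, theirs is the best general GE bound for KMC. It is nearly tight for identity features, but for kernels of infinite rank $d$ grows with the matrix size.

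More is known when the constraint is a Hilbert norm. The kernel spectrum then controls local complexities~\cite{mendelson,tolstikhin,yang}. Sabato, Srebro and Tishby~\cite{sabato} gave a spectral bound for the ramp loss with a logarithmic factor, and a lower bound for sub-Gaussian product distributions.

The present paper finds the best size-independent bound for each pair of kernels. We define an effective dimension $D(t)$, and prove in Theorem~\ref{th:main} that the worst-case GE of KMC with clipped predictions is
\[
\asymp\ \min\big\{1,\sqrt{qD(t)}\big\}.
\]
The constants in both directions are universal. For general bounded Lipschitz losses, the same holds with $\sum_{j\ge0}D(2^{-j}t)$ in place of $D(t)$. Moreover, $D(t)$ has the order of the fat-shattering dimension at margin one whenever the latter is nonzero. The upper bound comes from Theorem~\ref{th:ge}, which applies to each sampling set, sharpens the bounds in~\cite{source}, and removes the logarithms from those in~\cite{ledent}. An essential tool is an inequality from the recent proof of the matrix Spencer conjecture by Akbas and Sra~\cite{akbas}.

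\section{MC with prior information}
Let row $i$ and column $j$ of the data matrix $M$ have descriptors $x_i\in\mathcal X$ and $y_j\in\mathcal Y$. Different rows or columns may share a descriptor. Let $\kappa_w$ and $\kappa_h$ be kernels on $\mathcal X$ and $\mathcal Y$, with feature maps $\phi_w,\phi_h$ and kernel matrices $K_w=\Phi_w\Phi_w^T$, $K_h=\Phi_h\Phi_h^T$. To a pair $\omega=(x,y)$ we attach
\[
Z(\omega):=\phi_w(x)\phi_h(y)^T .
\]
Fix a nonempty set $\Omega\subseteq\mathcal X\times\mathcal Y$ of pairs that may be sampled, for instance all of them, and assume $\bar\kappa:=\sup_\Omega\|Z(\omega)\|_F<\infty$. The feature spaces may have infinite dimension. For a finite list of pairs we work in the spans of their features.

KMC fits $F=K_wBC^TK_h$ subject to $\Tr(B^TK_wB)+\Tr(C^TK_hC)\le t_B$. With $A_w=\Phi_w^TB$ and $A_h=\Phi_h^TC$, the constraint reads $\|A_w\|_F^2+\|A_h\|_F^2\le t_B$. Since $2\|A\|_*$ is the minimum of this sum over factorizations $A=A_wA_h^T$~\cite{srebro}, the KMC hypothesis class is
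\begin{equation}
\mF(t):=\{F:\ F_{i,j}=\ip{A}{Z(x_i,y_j)},\ \|A\|_*\le t\}
\end{equation}
with $t=t_B/2$. Here the number of columns of $B$ and $C$ is unrestricted. Restricting it gives a subclass, to which our upper bounds still apply. Inductive MC with $\|A_w\|_F^2\le t_w$ and $\|A_h\|_F^2\le t_h$ corresponds to $t=\sqrt{t_wt_h}$, and base MC to identity kernel matrices.

KKMCEX is ridge regression with a kernel $\kappa_f$ on pairs, typically $\kappa_w\kappa_h$. If $\phi_f$ is its feature map, the class $\mF_R$ of~\cite{source} consists of the predictors $\ip{a}{\phi_f(\omega)}$ with $\|a\|\le b$ and $a$ in the span of the training features. The nuclear norm of a column is its Euclidean norm, so $\mF_R\subseteq\mF(b)$ for the choice $Z(\omega)=\phi_f(\omega)$. Our proofs use only that $Z(\omega)$ has rank at most one, and so they cover this choice too.

\section{Generalization error in MC}
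Fix a set $\mS_n$ of entries, numbered $k=1,\dots,n$, with matrices $Z_k$ and losses $l_k(z)=l(M_k,z)$. It is split uniformly at random into a training set $\mS_m$ and a testing set $\mS_u$, and
\begin{equation}
\GE(F):=\frac1u\sum_{k\in\mS_u}l_k(F_k)-\frac1m\sum_{k\in\mS_m}l_k(F_k).
\end{equation}
Put $s=\min(m,u)$, so that $1/s\le q\le2/s$. From now on $C$ is a universal constant that may change between lines, $\asymp$ denotes equality up to universal factors, and $\|\cdot\|$ is the Euclidean or spectral norm.

Let $[z]:=\max(-1,\min(1,z))$. We call the loss \emph{bounded} if each $l_k$ is $\gamma$-Lipschitz with values in $[0,2\gamma]$. We call it \emph{saturating} if, in addition, $l_k(z)=l_k(c_k+[z-c_k])$ for some $c_k\in\R$. Examples of saturating losses are $|M_k-[z]|$ and $(M_k-[z])^2$ for $|M_k|\le1$, and $\min\{1,(M_k-z)^2\}$ for arbitrary data. A $\gamma$-Lipschitz loss with values in $[0,\beta]$ becomes bounded after a change of units, which replaces $(t,\gamma)$ by $(2\gamma t/\beta,\beta/2)$.

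Our first measure of complexity refers to a given list of entries. It splits the features into a low-dimensional part and a small remainder, an idea that appears in~\cite{shamir,sabato,ledent}.

\begin{definition}\label{def:delta}\textbf{Complexity of a list.}
Given a decomposition $Z_k=Y_k+R_k$, $k=1,\dots,n$, let $r$ be the dimension of the linear span of the matrices $Y_k$, and set
\[
\sigma^2=\max\Big\{\Big\|\frac1n\sum_kR_kR_k^T\Big\|,\Big\|\frac1n\sum_kR_k^TR_k\Big\|\Big\},\qquad
\tau^2=\frac1n\sum_k\|R_k\|_F^2 .
\]
With $\chi(x)=\min(x,x^2)$ and the infimum taken over all decompositions, define
\[
\Delta(t):=\inf\{r+t^2\sigma^2+\chi(t\tau)\},\qquad
\bar\Delta(t):=\sum_{j\ge0}\Delta(2^{-j}t).
\]
\end{definition}

Below, $\varepsilon_k$ are independent uniform signs, $g$ is a standard Gaussian vector, and $w(T)=\E\sup_{v\in T}\ip gv$. Besides Gaussian concentration and the bounded differences inequality, we use the following standard facts for bounded sets $T\subset\R^s$.
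\begin{itemize}
\item \emph{Contraction}~\cite{ledoux}. For $\gamma$-Lipschitz $f_k$, we have $\E\sup_T\sum_k\varepsilon_kf_k(v_k)\le\gamma\,\E\sup_T\ip\varepsilon v\le C\gamma w(T)$.
\item \emph{Sudakov's inequality}~\cite{ledoux}. The set $T$ contains a $\rho$-net with at most $\exp(Cw(T)^2/\rho^2)$ points.
\item \emph{Majorizing measures}~\cite{talagrand}. There are $T_i\subseteq T$ with $|T_i|\le2^{2^i}$ and $\sup_{v\in T}\sum_{i\ge0}2^{i/2}\operatorname{dist}(v,T_i)\le Cw(T)$.
\item \emph{VC bound}~\cite{vaart}. Let $\mE\subseteq\R^s$ be a subspace of dimension $r\ge1$, and fix $a,c\in\R^s$. The sets $\{k:e_k>c_k\}$, $e\in\mE$, have VC dimension at most $r$, and the entropy integral gives
\begin{equation}\label{eq:vc}
\E\sup_{e\in\mE}\Big|\sum_k\varepsilon_ka_k\mathbf 1\{e_k>c_k\}\Big|\le C\sqrt r\,\|a\|.
\end{equation}
\end{itemize}

\subsection{Rademacher complexity for KMC}
Bounding the expected norm of a random matrix by its variance generally costs a logarithm. We use a small-ball probability instead. The next lemma is Theorem~1.4 of Akbas and Sra~\cite{akbas} with a trace in place of the dimension; see~\cite{akbas2} for a version with random signs. We derive this form by the interpolation argument of Bansal and Kook~\cite{bansal}, and claim no novelty for it.

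\begin{lemma}\label{le:ball}
Let $R_1,\dots,R_s$ have parameters $\sigma,\tau$, and let $G=s^{-1/2}\sum_kg_kR_k$. For every positive $\theta\ge2\sigma$,
\[
\Pr(\|G\|\le\theta)\ge\exp(-16\tau^2/\theta^2).
\]
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$ put
\[
H_k=\frac{\lambda}{\theta\sqrt s}\begin{pmatrix}0&R_k\\R_k^T&0\end{pmatrix},\qquad
X=\sum_kg_kH_k,\qquad
\zeta(\lambda)=\E\big[\det(I-X)^4\,\mathbf 1\{X\prec I\}\big].
\]
The spectrum of $X$ is symmetric. Hence the integrand is even in $g$, is at most one, and vanishes unless $\lambda\|G\|<\theta$. Let $\E_\lambda$ denote expectation under the Gaussian law reweighted by this integrand, and let $J=(I-X)^{-1}$ and $\bar J=\E_\lambda J$. The matrix-weighted Poincar\'e inequality~\cite[Lemma~2.2]{akbas} (see also~\cite{cordero}) states that, for any symmetric $H_k$ and any polynomial vector field $f$,
\[
\E_\lambda[f^TJf]-\E_\lambda[Jf]^T\bar J^{-1}\E_\lambda[Jf]\le\sum_k\E_\lambda[(\partial_kf)^TJ\,\partial_kf].
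\]
The left side is a weighted variance and is thus nonnegative. Taking $f=(I-X)v$ for constant vectors $v$, and using $\E_\lambda X=0$, gives
\begin{equation}\label{eq:dyson}
0\preceq I-\bar J^{-1}\preceq\|\bar J\|\sum_kH_k^2 .
\end{equation}
For $\lambda<1$ we have $\|\sum_kH_k^2\|<1/4$, so \eqref{eq:dyson} excludes $\|\bar J\|=2$. Since $\det(I-X)^4J$ is polynomial, $\bar J$ is continuous in $\lambda$ by dominated convergence. It equals $I$ at $\lambda=0$, and therefore $\|\bar J\|\le2$ throughout. By \eqref{eq:dyson},
\[
\Tr(\bar J-I)\le2\Tr(I-\bar J^{-1})\le8\lambda^2\tau^2/\theta^2 .
\]
The integrand of $\zeta$ vanishes to fourth order on the boundary of its support, so we may differentiate:
\[
-\lambda\zeta'/\zeta=4\,\E_\lambda\Tr(JX)=4\Tr(\bar J-I).
\]
Integrating from $\zeta(0)=1$ gives $\zeta(1)\ge\exp(-16\tau^2/\theta^2)$.
\end{proof}

The second lemma shows that, after clipping, a subspace contributes only its dimension. For ellipsoids $T$, a bound of this kind with a logarithmic factor is in~\cite{sabato}.

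\begin{lemma}\label{le:clip}
If $\mE\subseteq\R^s$ is a subspace of dimension $r$ and $T\subset\R^s$ is bounded, then
\[
\E\sup_{e\in\mE,\,v\in T}\sum_k\varepsilon_k[e_k+v_k]\le C\big(\sqrt{rs}+w(T)\big).
\]
\end{lemma}
\begin{proof}
The case $r=0$ is contraction. Let $r\ge1$, and assume by approximation that $T$ is finite. Define
\[
X(v)=\sup_{e\in\mE}\sum_k\varepsilon_k[e_k+v_k],\qquad
X(v,v')=\sup_{e\in\mE}\Big|\sum_k\varepsilon_k\big([e_k+v_k]-[e_k+v_k']\big)\Big|.
\]
With $v^\theta=v'+\theta(v-v')$, we have
\[
[z]=-1+\int_{-1}^1\mathbf 1\{z>\theta\}\,d\theta,\qquad
[e_k+v_k]-[e_k+v'_k]=(v_k-v'_k)\int_0^1\mathbf 1\{-1<e_k+v^\theta_k\le1\}\,d\theta .
\]
The last indicator is a difference of two indicators of the type in \eqref{eq:vc}. Hence $\E X(v)\le C\sqrt{rs}$ and $\E X(v,v')\le C\sqrt r\|v-v'\|$. By bounded differences, these variables exceed their means by more than $y\sqrt s$ and $y\|v-v'\|$, respectively, with probability at most $e^{-y^2/2}$.

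Take the sets $T_i$ of the majorizing measure theorem, and let $r\le2^{i_0}<2r$. For $x\ge1$, use $y=4x2^{i/2}$ at level $i$. A union bound shows that, with probability at least $1-Ce^{-x^2}$,
\[
X(v)\le Cx\sqrt{rs}\quad(v\in T_{i_0}),\qquad
X(v,v')\le Cx2^{i/2}\|v-v'\|\quad(i\ge i_0,\ v\in T_{i+1},\ v'\in T_i).
\]
Let $\pi_iv$ be a nearest point to $v$ in $T_i$. On this event, every $v\in T$ satisfies
\[
X(v)\le X(\pi_{i_0}v)+\sum_{i\ge i_0}X(\pi_{i+1}v,\pi_iv)\le Cx\big(\sqrt{rs}+w(T)\big).
\]
Integrating over $x$ completes the proof.
\end{proof}

The two lemmas bound the Rademacher complexity of the loss class as follows.

\begin{theorem}\label{th:rad}
For any list $Z_1,\dots,Z_s$ with complexity $\Delta$, and any saturating loss,
\begin{equation}
\E\sup_{\|A\|_*\le t}\sum_{k=1}^s\varepsilon_kl_k(\ip A{Z_k})\le C\gamma\sqrt{s\Delta(t)} .
\end{equation}
For a bounded loss, the same holds with $\bar\Delta(t)$ in place of $\Delta(t)$.
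\end{theorem}
\begin{proof}
Let $\mB\subset\R^s$ be the centered ball of radius $\sqrt s$. For a compact, convex and symmetric set $T$, put
\[
\Gamma(T)=\frac1s\sum_{j\ge0}4^{-j}w(T\cap2^j\mB)^2,\qquad T^\circ=2(T\cap\mB).
\]
For $z\in T$, the set $T\cap(z+2^{j+1}\mB)$ lies in $z+2(T\cap2^j\mB)$. By Sudakov's inequality, it is covered by $\exp(C4^{-j}w(T\cap2^j\mB)^2/s)$ translates of $2^j\mB$ centered in $T$. Iterating from large $j$ down to $j=0$ yields a finite set $\mN$ with
\begin{equation}\label{eq:net}
T\subseteq\mN+T^\circ,\qquad\ln|\mN|\le C\Gamma(T),\qquad w(T^\circ)\le2\sqrt{s\Gamma(T)} .
\end{equation}

Now fix a decomposition $Z_k=Y_k+R_k$. Let $\mE$ be the $r$-dimensional space of all vectors $(\ip A{Y_k})_k$, and let $T=\{(\ip A{R_k})_k:\|A\|_*\le t\}$. The function $f(g)=\sup_{v\in T\cap\rho\mB}\ip gv$ is $\rho\sqrt s$-Lipschitz and is at most $t\sqrt s\|G\|$. Comparing Lemma~\ref{le:ball} with the concentration bound $\Pr(f\le\E f-x)\le\exp(-x^2/(2\rho^2s))$ gives
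\[
w(T\cap\rho\mB)\le\sqrt s\,\big(t\theta+\sqrt{32}\,\rho\tau/\theta\big)\le\sqrt s\,\big(2t\sigma+7\sqrt{\rho t\tau}\big),
\]
where we chose $\theta=2\sigma+\sqrt{\rho\tau/t}$ (the case $\tau=0$ is trivial). Also $w(T)\le t\sqrt s\,\E\|G\|_F\le\sqrt s\,t\tau$. With $t_j=2^{-j}t$, the two bounds combine into
\begin{equation}\label{eq:local}
4^{-j}w(T\cap2^j\mB)^2\le Cs\,\big(t_j^2\sigma^2+\chi(t_j\tau)\big).
\end{equation}
Since $\chi(x/2)\le\chi(x)/2$, it follows that $\Gamma(T)\le C(t^2\sigma^2+\chi(t\tau))$.

Suppose that the loss is saturating. All prediction vectors lie in $\mE+\mN+T^\circ$. For $z\in\mN$, let
\[
\xi_z=\sup_{e\in\mE,\,v\in T^\circ}\sum_k\varepsilon_kl_k(e_k+z_k+v_k).
\]
Contraction and Lemma~\ref{le:clip}, applied to the translate $z-c+T^\circ$, give $\E\xi_z\le C\gamma(\sqrt{rs}+w(T^\circ))$. Changing one sign changes $\xi_z$ by at most $4\gamma$, so
\begin{equation}\label{eq:max}
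\E\max_{z\in\mN}\xi_z\le\max_{z\in\mN}\E\xi_z+C\gamma\sqrt{s\ln|\mN|}\le C\gamma\sqrt{s(r+\Gamma(T))} .
\end{equation}
Taking the infimum over decompositions proves the first claim.

For a bounded loss, apply \eqref{eq:net} to $T'=\{(\ip A{Z_k})_k:\|A\|_*\le t\}$. The argument for \eqref{eq:max}, with no subspace and with contraction alone, gives the bound $C\gamma\sqrt{s\Gamma(T')}$. For any decomposition, let $P$ be the orthogonal projection onto $\mE^\perp$. Then
\[
T'\cap2^j\mB\subseteq(\mE\cap2^j\mB)+(PT\cap2^j\mB).
\]
The first set on the right has width at most $2^j\sqrt{rs}$. The set $PT$ is generated by the matrices $\sum_iP_{ki}R_i$, whose parameters are at most $\sigma$ and $\tau$ because $P^2\preceq I$. Thus \eqref{eq:local} applies to $PT$. Optimizing the decomposition separately for each $j$ gives $\Gamma(T')\le C\bar\Delta(t)$.
\end{proof}

\subsection{Generalization error for KMC}
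To handle unequal $m$ and $u$, we show that random subsampling increases $\Delta$ by at most a constant factor on average. That step uses the Gaussian PAC-Bayesian method of Catoni~\cite{catoni}.

\begin{theorem}\label{th:ge}
Let $\Delta$ be the complexity of $\mS_n$. For a saturating loss,
\begin{equation}\label{eq:ge}
\E\sup_{F\in\mF(t)}\GE(F)\le C\gamma\sqrt{q\Delta(t)} .
\end{equation}
For a bounded loss, the same holds with $\bar\Delta(t)$. In both cases, with probability at least $1-\delta$, the supremum exceeds its mean by at most $4\gamma\sqrt{q\ln(1/\delta)}$.
\end{theorem}
\begin{proof}
Up to a fixed sign, $\GE(F)$ is $n/(n-s)\le2$ times the difference between the average losses on $\mS_n$ and on the smaller of the two sets. The mean of a convex function of a sum of sampled vectors does not decrease when we sample with replacement~\cite{hoeffding,gross}. Symmetrization and Theorem~\ref{th:rad} therefore reduce both expectation bounds to
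\begin{equation}\label{eq:sub}
\E\hat\Delta(t)\le C\Delta(t)\quad\text{for all }t>0,
\end{equation}
where $\hat\Delta$ is the complexity of $s$ independent uniform draws from $\mS_n$.

Fix a decomposition on $\mS_n$ with parameters $r,\sigma,\tau$, where we may assume $\tau>0$. Let $R_1,\dots,R_s$ be the sampled remainders, and put
\[
S_k=\frac{t^2}s\operatorname{diag}(R_kR_k^T,R_k^TR_k),\qquad\bar S=\sum_k\E S_k .
\]
Then $\|\bar S\|=t^2\sigma^2$ and $\Tr\bar S=2t^2\tau^2$. By the minimax theorem,
\[
\Psi:=\min_{p\in[0,1]^s}\Big\{\sum_k(1-p_k)+\Big\|\sum_kp_kS_k\Big\|\Big\}
=\max_{\Pi\succeq0,\ \Tr\Pi\le1}\ \sum_k\min\{1,\ip\Pi{S_k}\}.
\]
For an optimal $p$, move $R_k$ into $Y_k$ whenever $p_k<1/2$. Each move raises $r$ by at most one, and so
\[
\hat\Delta(t)\le r+2\Psi+\chi(t\hat\tau),\qquad\hat\tau^2=\frac1s\sum_k\|R_k\|_F^2 .
\]
As $\chi(\sqrt x)$ is concave, $\E\chi(t\hat\tau)\le\chi(t\tau)$. Clearly $\E\Psi\le2t^2\tau^2$. To prove \eqref{eq:sub}, it remains to show that $\E\Psi\le C(t^2\sigma^2+t\tau)$.

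Let $\nu=1/(2t\tau)$, and consider
\[
\Xi=\E_{v\sim N(0,\nu I)}\Big[e^{-v^T\bar Sv}\prod_k(1+v^TS_kv)\Big].
\]
Independence and $1+x\le e^x$ give $\E\,\Xi\le1$, and hence $\E\ln\Xi\le0$. The relative entropy of $N(0,\nu I+\Pi)$ with respect to $N(0,\nu I)$ is at most $1/(2\nu)$. The Donsker--Varadhan inequality thus gives, for all $\Pi$ at once,
\[
\sum_k\E_{v\sim N(0,\nu I+\Pi)}\ln(1+v^TS_kv)\le\ip{\bar S}{\nu I+\Pi}+\frac1{2\nu}+\ln\Xi\le t^2\sigma^2+2t\tau+\ln\Xi .
\]
Here $v^TS_kv$ has the law of $\sum_ia_ig_i^2$, with $a_i\ge0$ and $a=\sum_ia_i\ge\ip\Pi{S_k}$. By concavity, the $k$th term on the left is at least $\E\ln(1+ag_1^2)\ge\min(1,a)\,\E\ln(1+g_1^2)$. Maximizing over $\Pi$ and taking expectations gives the required bound on $\E\Psi$.

Finally, exchanging a training entry with a testing entry changes the supremum by at most $2\gamma q$. Revealing the smaller set one entry at a time and applying Azuma's inequality gives a deviation of at most $2\gamma q\sqrt{2s\ln(1/\delta)}\le4\gamma\sqrt{q\ln(1/\delta)}$.
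\end{proof}

The same proof covers $m$ independent draws from any distribution on the entries. The testing loss and the averages in Definition~\ref{def:delta} then become expectations, and $q=1/m$.

The choice $Y_k=0$ already recovers the KMC bounds of~\cite{source}. Let $K_n$ be the Kronecker kernel matrix on $\mS_n$. Then $\Delta(t)\le2t^2\Tr(K_n)/n$, so \eqref{eq:ge} gives the bound $qt\sqrt{\Tr K_n}$ obtained in the proof of~\cite[Thm.~3]{source}, multiplied by $C\gamma\sqrt{mu}/n$. If $\lambda_{\max}$ is the largest eigenvalue of $K_w$ and $K_h$, then $\sigma^2\le\lambda_{\max}^2\max(N,L)/n$ and $\tau\le\lambda_{\max}$. This gives~\cite[Thm.~2]{source} with the same extra factor whenever $t\lambda_{\max}\ge\min(N,L)$. Larger gains come from taking $Y_k\ne0$.

\subsection{Worst-case generalization error for KMC}
We now identify the best bound that holds for all matrix sizes. The \emph{normalized Gram matrix} of a list of vectors is its Gram matrix divided by the length of the list. For $K\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
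\begin{equation}\label{eq:deff}
\Lambda_r(K):=\sum_{i\ge r}\lambda_i,\qquad
\deff(K):=\sum_i\min(1,\lambda_i)\le r-1+\Lambda_r(K).
\end{equation}
For a normalized Gram matrix, $\Lambda_r$ is the least mean squared distance from the list to a subspace of dimension at most $r-1$.

\begin{definition}\textbf{Effective dimension.}
Let $W=(U,V)$ range over pairs of finite-rank positive semidefinite operators with $\Tr U+\Tr V\le1$. Given a finite list of pairs in $\Omega$, possibly with repetitions, let $K_W$ be the normalized Gram matrix of the features
\[
\psi_W(\omega):=\big(U^{1/2}Z(\omega),\ Z(\omega)V^{1/2}\big).
\]
With the supremum taken over all lists and all $W$, define
\[
D(t):=\sup\deff(t^2K_W),\qquad\bar D(t):=\sum_{j\ge0}D(2^{-j}t).
\]
\end{definition}

Thus $D(t)$ is the largest effective dimension in a family of ridge regression problems. Each of them is contained in KMC, as in the variational form of the nuclear norm~\cite{argyriou}. Indeed, for $B=(B_1,B_2)$, the matrix $A=U^{1/2}B_1+B_2V^{1/2}$ satisfies
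\begin{equation}\label{eq:embed}
\ip A{Z(\omega)}=\ip B{\psi_W(\omega)},\qquad
\|A\|_*\le\sqrt{\Tr U}\,\|B_1\|_F+\sqrt{\Tr V}\,\|B_2\|_F\le\|B\|_F .
\end{equation}
Lists of length one and the bound $\deff(K)\le\Tr K$ show that
\begin{equation}\label{eq:triv}
\min(1,t^2\bar\kappa^2)\le D(t)\le t^2\bar\kappa^2 .
\end{equation}
Let $\fat(t)$ be the largest number of pairs in $\Omega$ on which the functions $\ip A{Z(\cdot)}$ with $\|A\|_*\le t$ interpolate every pattern of values $\pm1$. For a convex symmetric class, this is the fat-shattering dimension at margin one.

\begin{lemma}\label{le:dim}
Every list in $\Omega$ satisfies $\Delta(t)\le8D(t)$. Moreover, $D(t)\le6\fat(t)+2$.
\end{lemma}
\begin{proof}
We first recall a volume sampling argument~\cite{deshpande,avron}. Let $K$ be the normalized Gram matrix of $n$ vectors, with $\Lambda_r(K)>0$. Then some $r$ of the vectors have an invertible Gram matrix $G$ with
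\begin{equation}\label{eq:vol}
\Tr G^{-1}\le r/\Lambda_r(K).
\end{equation}
To see this, let $e_r$ be the sum of the principal minors of $K$ of order $r$. It is also the $r$th elementary symmetric polynomial in the eigenvalues, so $re_r\ge e_{r-1}\Lambda_r(K)$. The sum of $\det(K_I)\Tr K_I^{-1}$ over the invertible principal $r\times r$ submatrices is at most $ne_{r-1}$. Hence some $G=nK_I$ has $\Tr G^{-1}\le e_{r-1}/e_r$, which gives \eqref{eq:vol}.

Write $D=D(t)$ and $r=\lfloor2D\rfloor+1$. Let $K$ be the normalized Gram matrix of $Z_1,\dots,Z_n$, and put $\Lambda=\Lambda_r(K)$. We claim that
\begin{equation}\label{eq:tail}
t^2\Lambda\le4rD .
\end{equation}
If $\Lambda>0$, select $r$ pairs as in \eqref{eq:vol}. At least $r/2$ eigenvalues of $G$ are at least $\Lambda/2$. The selected matrices have rank one, so their ranges span at most $r$ dimensions. Let $U$ be $1/r$ times the projection onto this span, and let $V=0$. The selected list has $K_W=G/r^2$, and therefore
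\[
D\ge\frac r2\min\Big\{1,\frac{t^2\Lambda}{2r^2}\Big\}.
\]
Since $r/2>D$, this proves \eqref{eq:tail}.

Return to the full list. The matrix $K_W$ is linear in $W$, and
\[
\deff(t^2K_W)=\min_{0\preceq Q\preceq I}\big\{\Tr(I-Q)+t^2\Tr(QK_W)\big\}.
\]
By the minimax theorem, a single $Q$ makes the expression in braces at most $D$ for all $W$. Let $\mE_1\subseteq\R^n$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/2$, and let $\mE_2$ be spanned by the $\min(r-1,n)$ leading eigenvectors of $K$. Let $P$ project onto $(\mE_1+\mE_2)^\perp$, and take $R_k=\sum_iP_{ki}Z_i$. The matrices $Y_k=Z_k-R_k$ span at most $\dim\mE_1+r-1$ dimensions, while
\[
\sigma^2=\max_W\Tr(PK_W),\qquad\tau^2=\Tr(PK)\le\Lambda .
\]
From $P\preceq2Q$ and $\dim\mE_1\le2\Tr(I-Q)$ we get $\dim\mE_1+t^2\sigma^2\le2D$. If $r=1$, then \eqref{eq:tail} gives $t^2\tau^2\le4D$. Otherwise $r\le4D$, and \eqref{eq:tail} gives $t\tau\le4D$. In both cases $\Delta(t)\le2D+(r-1)+4D\le8D$.

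For the second claim, assume $\fat(t)<\infty$ and now let $r=2\fat(t)+1$. Suppose that $t^2\Lambda_r(K_W)>2r$ for some list and some $W$. Then \eqref{eq:vol} selects $r$ features $\psi_W(\omega)$ with $\Tr G^{-1}<t^2/2$. The minimum-norm interpolant of a sign vector $\varepsilon$ has squared norm $\varepsilon^TG^{-1}\varepsilon$, whose mean is $\Tr G^{-1}$. By Markov's inequality and \eqref{eq:embed}, more than $2^{r-1}$ sign patterns are interpolated with $\|A\|_*\le t$. The Sauer--Shelah lemma allows at most $\sum_{i\le\fat(t)}\binom ri=2^{r-1}$, a contradiction. Hence \eqref{eq:deff} gives $D\le3r-1$.
\end{proof}

Fix the kernels, $\Omega$, $t$, $m$ and $u$. Let $\mG_{\rm sat}$ be the supremum of $\E\sup_{F\in\mF(t)}\GE(F)$ over all matrix sizes, descriptors, sets $\mS_n$ with pairs in $\Omega$, and saturating losses $l_1,\dots,l_n$ with $\gamma=1$. Define $\mG_{\rm bd}$ in the same way for bounded losses. Our main result is the following.

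\begin{theorem}\label{th:main}
For all kernels and domains $\Omega$ with $\bar\kappa<\infty$, all $t>0$ and all $m,u\ge1$,
\begin{equation}\label{eq:main}
\mG_{\rm sat}\asymp\min\big\{1,\sqrt{qD(t)}\big\},\qquad
\mG_{\rm bd}\asymp\min\Big\{1,\sqrt{q\bar D(t)}\Big\}.
\end{equation}
The first lower bound holds already for the loss $|M_k-[z]|$ with $M_k=\pm1$. Furthermore, $D(t)\asymp\fat(t)$ if $\fat(t)\ge1$, and $D(t)=t^2\bar\kappa^2$ otherwise.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:ge}, Lemma~\ref{le:dim} and $\GE\le2$. Both lower bounds use the classical device of random labels.

\emph{Step 1: random labels.} Suppose we have pairs $\omega_1,\dots,\omega_H\in\Omega$, not necessarily distinct, and $1$-Lipschitz functions $f_a:\R\to[-1,1]$, such that the vector $(f_a(\ip A{Z(\omega_a)}))_a$ takes every value in $\{\pm\eta\}^H$ as $A$ ranges over $\|A\|_*\le t$. We claim that some instance satisfies
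\begin{equation}\label{eq:low}
\E\sup_{F\in\mF(t)}\GE(F)\ge\frac\eta2\sqrt{\min(H,s)/s}.
\end{equation}
By discarding pairs, assume $H\le s$. Let $\mS_n$ be the diagonal of an $n\times n$ matrix. Give entry $k$ the pair $\omega_{a_k}$ and the loss $l_k=1-\varepsilon_kf_{a_k}$, where the $a_k\in\{1,\dots,H\}$ and the signs $\varepsilon_k$ are independent and uniform.

Let $X_a$ be the sum of $\varepsilon_k\mathbf 1\{a_k=a\}$ over the smaller of $\mS_m$ and $\mS_u$. Choose $A$ as a function of $(X_a)_a$ so that this set contributes $(\eta/s)\sum_a|X_a|$ to the GE. The constant terms of the losses cancel, and the contribution of the other set has mean zero. With $\mu=s/H\ge1$, we have $\E X_a^2=\mu$ and $\E X_a^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\E|X_a|\ge\sqrt\mu/2$. So \eqref{eq:low} holds on average over instances, and hence for one of them.

\emph{Step 2: saturating losses.} Take $f_a(z)=[z]$, so that $l_k(z)=|\varepsilon_k-[z]|$. If $H$ pairs are shattered, then \eqref{eq:low} with $m=u=H$ and the upper bound give $1/2\le C\sqrt{D(t)/H}$. Hence $\fat(t)\le CD(t)$. If $\fat(t)\ge1$, Lemma~\ref{le:dim} gives $D(t)\le8\fat(t)$, and \eqref{eq:low} with $H=\fat(t)$ and $\eta=1$ is the desired lower bound. If $\fat(t)=0$, then $t\|Z(\omega)\|_F<1$ on $\Omega$, and \eqref{eq:triv} gives $D(t)=t^2\bar\kappa^2$. In that case use $H=1$ and $\eta=t\|Z(\omega)\|_F$, and take the supremum over $\omega$.

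\emph{Step 3: bounded losses.} Let $D_j=D(2^{-j}t)$. Put $n_j=\lceil D_j/4\rceil$ if $D_j\ge1$, and $n_j=0$ otherwise. This sequence is nonincreasing and eventually zero, and $n_j\le D_j$. Whenever $n_j\ge1$, choose a list and a pair $W_j$ with $\deff(4^{-j}t^2K_{W_j})\ge D_j/2$. By \eqref{eq:deff},
\begin{equation}\label{eq:stage}
\Lambda_r(K_{W_j})\ge4^jn_j/(4t^2)\qquad\text{for }r\le n_j .
\end{equation}

We select $\omega_1,\dots,\omega_{n_6}$ in order. For each $r$, let $j=j(r)$ be the largest index with $n_j\ge r$. By \eqref{eq:stage}, the $j$th list contains a pair $\omega_r$ such that $\psi_{W_j}(\omega_r)$ is at distance $\delta_r\ge2^j\sqrt{n_j}/(2t)$ from the span of $\psi_{W_j}(\omega_1),\dots,\psi_{W_j}(\omega_{r-1})$. Let $B_r$ be its normalized component orthogonal to this span, and let $A_r$ correspond to $B_r$ through \eqref{eq:embed}. Then $\ip{A_r}{Z(\omega_i)}$ is zero for $i<r$ and equals $\delta_r$ for $i=r$.

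For each $j$, the vectors $B_r$ with $j(r)=j$ are orthonormal, and there are at most $n_j$ of them. If $|z_r|\le2^{j(r)/2}$ for all $r$, then \eqref{eq:embed} shows that
\[
A=\sum_r\frac{z_r}{\delta_r}A_r\qquad\text{satisfies}\qquad\|A\|_*\le2t\sum_{j\ge6}2^{-j/2}<t .
\]
The prediction at $\omega_r$ is $z_r$ plus a function of $z_1,\dots,z_{r-1}$. It can therefore be moved across an interval of length $2^{j(r)/2+1}$ without changing the earlier predictions.

With $J=\lfloor j(r)/2\rfloor$, attach to $\omega_r$ a family of $J$ functions of period $2^{J+1}$. Let their joint values at $0,2,\dots,2^{J+1}-2$ run through $\{\pm1\}^J$, and interpolate linearly. These functions are $1$-Lipschitz, and they show every sign pattern on any interval as long as the period. Choosing $z_1,z_2,\dots$ in turn, we see that Step~1 applies with $\eta=1$ and
\[
H=\sum_r\lfloor j(r)/2\rfloor\ge\frac12\sum_r(j(r)-5)=\frac12\sum_{j\ge6}n_j .
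\]
By \eqref{eq:triv}, the terms with $D_j<1$ form a geometric series with sum at most $4D_0/3$. Thus $\bar D(t)\le6D_0+8H+4D_0/3\le8(D_0+H)$. Since $\mG_{\rm bd}\ge\mG_{\rm sat}$, Step~2 and \eqref{eq:low} complete the proof.
\end{proof}

Theorem~\ref{th:main} shows that no size-independent uniform bound improves on \eqref{eq:main} by more than a constant factor, even for one particular pair of kernels. The two rates can differ: for $\kappa_w=\kappa_h=1$ we have $D(t)=\min(1,t^2)$ and $\bar D(t)\asymp\ln(1+t^2)$. A standard testing argument shows that changing the algorithm does not help either.

\begin{corollary}
Let $\fat(t)\ge1$, and consider the loss $|M_k-[z]|$ with $|M_k|\le1$. The minimax expected excess testing loss, relative to the best matrix in $\mF(t)$, is of order $\min\{1,\sqrt{qD(t)}\}$. Minimizing the training loss over $\mF(t)$ attains this order.
\end{corollary}
\begin{proof}
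The excess loss of the minimizer is at most $\sup\GE+\sup(-\GE)$. Theorem~\ref{th:main} bounds both terms, since it is symmetric in $m$ and $u$.

For the lower bound, use the instances of Step~2 with $H=\min(\fat(t),s)$. If $u\le m$, every estimator has expected testing loss $1$, while the best matrix has at most $1-\frac12\sqrt{H/u}$. If $m<u$, draw $\zeta\in\{\pm1\}^H$ uniformly and give $M_k\in\{\pm1\}$ the mean $\epsilon\zeta_{a_k}$, with $\epsilon=\frac12\sqrt{H/m}$. The laws of the observations for two vectors $\zeta$ that differ in one sign have relative entropy $(m/H)\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3/4$. By Pinsker's inequality, any estimator $\hat F$ satisfies $\E\,\zeta_{a_k}[\hat F_k]\le2/3$ at a testing entry. Its expected loss is thus at least $1-2\epsilon/3$, whereas the matrix that interpolates $\zeta$ has expected loss $1-\epsilon$.
\end{proof}

\subsection{Generalization error for KKMCEX}
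The class $\mF_R$ depends on the split, whereas the inequality of~\cite{yaniv} used in~\cite{source} concerns a class fixed in advance. Passing to $\mF(b)$ removes this difficulty, and it costs only a constant in the worst case.

\begin{corollary}\label{co:kk}
Let $K$ be the matrix of $\kappa_f$ on $\mS_n$, divided by $n$. For a saturating loss,
\begin{equation}\label{eq:kk}
\E\sup_{F\in\mF_R}\GE(F)\le C\gamma\sqrt{q\,\deff(b^2K)} .
\end{equation}
For bounded $\kappa_f$ and $\gamma=1$, the worst case of the left side is of order $\min\{1,\sqrt{qD(b)}\}$, where $D(b)$ is the supremum of $\deff(b^2K)$ over all lists in $\Omega$.
\end{corollary}
\begin{proof}
Take $Z=\phi_f$. Let $Y_k$ be the projection of $Z_k$ onto the principal directions with $b^2\lambda_i(K)>1$. Since $\sigma\le\tau$, we get $\Delta(b)\le2\deff(b^2K)$, and Theorem~\ref{th:ge} gives \eqref{eq:kk}. Here $V$ is a scalar, and $K_W\preceq K$ with equality for $V=1$. This identifies $D(b)$.

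For the lower bound, project the vector $A$ chosen in Steps~1 and~2 onto the span of the training features. The result lies in $\mF_R$ and does not depend on the labels of the larger set. Its predictions are unchanged at every $\omega_a$ that occurs in training. Nothing is lost if $H=1$ or if $\mS_m$ is the smaller set. Otherwise $\eta=1$, and each $\omega_a$ is absent from training with probability $(1-1/H)^m\le1/e$, independently of $X_a$. An absent pair contributes at least $-|X_a|/s$. So \eqref{eq:low} holds with an extra factor $1-2/e$.
\end{proof}

The trace in~\cite[Thm.~4]{source} is at least the trace of the training kernel matrix, whose mean is $m\Tr K$. The mean square of that bound is therefore at least $qb^2\Tr K$. Corollary~\ref{co:kk} replaces each $b^2\lambda_i$ in this expression by $\min(1,b^2\lambda_i)$.

\section{Examples}
This section evaluates the bounds in three settings. The first two are those of~\cite{ledent}.

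\emph{Kernels of finite rank.} Let the features have dimensions $d_w\le d_h=d$. Take $Y_k$ to be the projection of $Z_k$ onto the $r=\lfloor t\bar\kappa\sqrt d\rfloor$ leading principal directions of the vectorized list. The vectorized remainders have second moment at most $\bar\kappa^2I/(r+1)$, so $\sigma^2\le d\bar\kappa^2/(r+1)$ and $\tau\le\bar\kappa$. Together with the choices $R_k=0$ and $Y_k=0$, this gives
\begin{equation}\label{eq:finite}
\Delta(t)\le\min\{d_wd_h,\ 3t\bar\kappa\sqrt d,\ 2t^2\bar\kappa^2\},\qquad\bar\Delta(t)\le6t\bar\kappa\sqrt d .
\end{equation}
For a $\gamma$-Lipschitz loss with values in $[0,\beta]$, the expected uniform GE is thus at most $C(q\gamma\beta t\bar\kappa\sqrt d)^{1/2}$. This is the distribution-free rate of~\cite{ledent} with no logarithmic factor.

All three terms in the minimum are needed. For standard basis features, take an $a\times d$ block as the list, let $U$ be $1/a$ times the projection onto its rows, and let $V=0$. Then $\deff(t^2K_W)=\min(ad,t^2/a)$. The best integer $a\in[1,d_w]$ gives $D(t)\ge\frac12\min\{d_wd_h,t\sqrt d,t^2\}$.

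\emph{Weighted nuclear norms.} Suppose also that $\|\phi_w\|,\|\phi_h\|\le1$. Replace $\phi_w$ by $(\Sigma_w+I/d_w)^{-1/2}\phi_w$, where $\Sigma_w$ is its second moment on $\mS_n$, and treat $\phi_h$ in the same way. This is a smoothed weighting of the kind introduced in~\cite{foygel,ledent}. The new features have squared norm at most $d$ and second moment at most $I$, so $Y_k=0$ gives $\sigma^2\le d$ and $\tau\le d$. At the radius $t=\sqrt p$ associated with rank $p\ge1$, we obtain $\bar\Delta(t)\le4pd$. The GE is then $O(\gamma\sqrt{qpd})$ for every sampling set. The corresponding sample size is $O(pd)$, against $O(pd\log d)$ in~\cite{ledent}.

\emph{Sobolev kernels.} Let $\Omega=[0,1]^2$ and $\phi_w(x)=\phi_h(x)=(i^{-\alpha}e_i(x))_{i\ge1}$, where $\alpha>1/2$ and $(e_i)$ is the orthonormal trigonometric basis with $e_1=1$. In this example, constants depend on $\alpha$. We show that $D(t)\asymp t^{1/\alpha}$ for $t\ge1$. Put $k=t^{1/\alpha}$.

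For the lower bound, fix $y$, let $V$ project onto $\phi_h(y)$, and let $x$ run through a fine uniform grid. Then $\lambda_i(K_W)\ge i^{-2\alpha}$ for $i\le k$, and so $D(t)\ge\lfloor k\rfloor$.

For the upper bound, note that the coordinates of a feature beyond the first $a$ have norm at most $C(a+1)^{1/2-\alpha}$. Fix $U$. Let $P_i$ project onto the span of its $2^i$ leading eigenvectors and the first $2^i$ columns of $U^{1/2}$, and let $P_{-1}=0$. The remaining eigenvalues of $U$ are at most $2^{-i}$, so $\|(I-P_i)U^{1/2}\phi_w(x)\|\le C2^{-i\alpha}$. In the $i$th term of
\[
U^{1/2}Z(\omega)=\sum_{i\ge0}(P_i-P_{i-1})U^{1/2}\phi_w(x)\phi_h(y)^T,
\]
keep only the first $k_i=\lfloor k2^{-i(1+1/(2\alpha))}\rfloor$ coordinates of $\phi_h(y)$. The result lies in a fixed subspace of dimension at most $\sum_i2^{i+1}k_i\le Ck$. The error is at most
\[
C\sum_i2^{-i\alpha}(k_i+1)^{1/2-\alpha}\le Ck^{1/2-\alpha}\sum_i2^{-i/(4\alpha)}\le Ck^{1/2-\alpha}.
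\]
The same argument applies to $Z(\omega)V^{1/2}$. By \eqref{eq:deff}, $D(t)\le C(k+t^2k^{1-2\alpha})\le Ct^{1/\alpha}$.

Summing over scales gives $\bar D(t)\asymp t^{1/\alpha}$ as well. For both kinds of loss, the worst-case GE is therefore of order $\min\{1,t^{1/(2\alpha)}\sqrt q\}$, while the size-independent bounds of~\cite{source,chiang} grow linearly in $t$.

\end{document}
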